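# Exact Limits of Crystalline Equivariant Graph Neural Networks: A Circuit Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant graph neural networks (EGNNs) are a common backbone for models of crystals. Cao, Song, Zhang and Zhao proved that crystalline EGNNs with polynomial precision, $O(1)$ layers and width $O(n)$ can be simulated in uniform $\mathsf{TC}^0$. We determine when this bound is tight. For a broad class of activations, these networks compute every $\mathsf{TC}^0$ map that respects the crystal symmetries *if and only if the activation is not piecewise polynomial*. If it is not, one layer with embedding dimension $1$ and hidden width $3$ already suffices. If it is, no fixed polynomial width suffices at any precision, and this needs no complexity assumption. The dichotomy holds for non-uniform families throughout the class, and for uniform families with ReLU, SiLU, GELU, tanh and other usual activations. We also show that at polynomial width, $O(D)$ layers correspond exactly to threshold circuits of depth $O(D)$, for every polynomially bounded $D$.

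## 1 Introduction

A crystal is described by a lattice and the atoms in one unit cell. Its properties do not depend on how the atoms are numbered, where the origin lies, or how the cell is oriented. Equivariant graph neural networks [SHW21] are designed around such symmetries, and their periodic variants are widely used for structure prediction [JHL+23].

Cao, Song, Zhang and Zhao [CSZZ25, Theorem 5.1] showed that crystalline EGNNs on $n$ atoms lie in uniform $\mathsf{TC}^0$ when they have $\mathrm{poly}(n)$-bit floating-point precision, $O(1)$ layers, and constant-depth MLPs of width $O(n)$. This is a one-sided statement. Such a network performs only $O(n^4)$ operations, while a $\mathsf{TC}^0$ circuit may have any polynomial size. The known converse for GNNs [Gro24] lets the network grow with the circuit and uses random node features. This leads to the question:

> *When do crystalline EGNNs reach the $\mathsf{TC}^0$ ceiling, and when is their true limit lower?*

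We show that the activation function decides the answer. One evaluation of a non-polynomial activation, followed by rounding, can simulate a whole layer of a threshold circuit. A piecewise polynomial network instead obeys a second upper bound, by decision trees whose depth does not depend on the precision.

**Contributions.** Our results are as follows.

- **An exact characterization at every depth (Theorem 5.1).** Polynomial-width EGNNs with $O(D)$ layers compute exactly the symmetric maps that have polynomial-size threshold circuits of depth $O(D)$. No randomness, identifiers or extra atoms are used.
- **A dichotomy for tightness (Theorem 5.2).** The bound of [CSZZ25] is attained if and only if the activation is not piecewise polynomial. In that case it is attained by one layer whose MLPs have constantly many neurons.
- **Unconditional limits (Theorem 5.3).** With a piecewise polynomial activation, an explicit $\mathsf{TC}^0$ property of crystals with $b$-bit entries needs $b^{1-o(1)}$ operations at constant depth. For ReLU, comparing the cell volume with $1$ needs this many at every depth.

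**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 analyzes MLPs and EGNN layers. Section 5 proves the main results, and Section 6 concludes.

## 2 Related Work

**Circuit Complexity and Machine Learning.** The closest work is [CSZZ25], which follows similar upper bounds for Transformers [Chi25] and ordinary GNNs [LLS+25]. Grohe [Gro24] showed that polynomial-size GNNs of bounded depth, with random initialization and global readout, capture $\mathsf{TC}^0$. Sigmoid networks and threshold circuits of polynomially related sizes are compared in [MSS91, LRWW26]. Constant-width Transformers capture $\mathsf{TC}^0$ when given polynomially many padding tokens [SMCS26]. In these converses, the number of operations grows with the size of the circuit. In our width-3 construction only the precision does.

**Geometric Deep Learning.** Completeness theorems such as [DADM26] show that geometric message passing separates inequivalent inputs. A complexity characterization also needs an efficient decoder for the aggregated messages. Ours uses two ideas from streaming algorithms: hashing modulo small primes [GM07] and a second-moment singleton test [Gan07].

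**Fixed-Size Networks and Long Words.** Special activations make fixed architectures universal [Yar21], and floating-point networks of unrestricted size can represent arbitrary functions [PHLP26]. Volkov [Vol16] generated uniform $\mathsf{TC}^0$ from five integer operations, which include division and bitwise AND. An MLP has neither as a primitive.

Our construction uses modulus-amplifying polynomials [Tod91, BT94], read modulo $1$ as in [BHLR19]. Extracting a polynomial from one long number follows Bshouty's evaluation method, as presented in [LZ08]. Rounding by adding and subtracting a large constant is folklore.

**Fundamental Limits of Neural Networks.** Communication complexity gives lower bounds for threshold circuits [Nis93], for ReLU networks in exact arithmetic [VRPS21], and for low-precision Transformers [CPA26]. We follow this method. The new step is to account for rounding, which is itself a nonlinearity, at a cost independent of the precision. For this we use a weak form of a lemma of Goemans (see [Rad92]).

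## 3 Preliminary

Sections 3.1 and 3.2 define crystals and EGNNs. Sections 3.3 and 3.4 cover circuits and floating-point evaluation. We write $\lfloor x\rceil$ for the nearest integer, with ties to even, and $\|x\|:=|x-\lfloor x\rceil|$. Logarithms are in base $2$.

### 3.1 Representation of Crystal Structures

**Definition 3.1 ($b$-bit crystal, after [JHL+23, CSZZ25]).** Let $\mathbb D_b:=\{2^{-b}m: m\in\mathbb Z,\ |m|<2^{2b}\}$. A $b$-bit crystal is a triple $(A,F,L)$ with entries in $\mathbb D_b$. The $h\times n$ matrix $A=[a_1,\dots,a_n]$ holds the atom descriptors. The matrix $F=[f_1,\dots,f_n]\in[0,1)^{3\times n}$ holds the fractional coordinates, and $L$ is an invertible $3\times3$ lattice matrix. We put $G:=L^\top L$.

**Definition 3.2 (Symmetric map).** Fix polynomially bounded $h(n),b(n),b'(n)$. A symmetric map $T$ assigns a vector $(T_1,\dots,T_n)\in\mathbb D_{b'}^n$ to every $b$-bit crystal with $n$ atoms, subject to three conditions:

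- Permuting the atoms permutes the outputs in the same way.
- Adding a common vector of $2^{-b}\mathbb Z^3$ to all $f_i$, modulo $1$, changes no output.
- $T$ depends on $L$ only through $G$.

### 3.2 Equivariant Graph Neural Network Architecture

An MLP alternates affine maps with a coordinatewise activation $\sigma$, beginning and ending with an affine map. Its *depth* is the number of affine maps, and its *width* is the size of its largest hidden layer.

**Definition 3.3 (EGNN, Definitions 3.7–3.10 in [CSZZ25]).** For $x\in(-1,1)^3$, let $\psi_k(x)\in\mathbb R^{3\times k}$ have $(t,j)$ entry $\cos(\pi jx_t)$ for odd $j$ and $\sin(\pi jx_t)$ for even $j$. An EGNN sets $h_i:=\phi_{\rm in}(a_i)\in\mathbb R^d$ and then applies $q$ layers of the form
$$
m_i:=\sum_{j=1}^n\phi_{\rm msg}\big(h_i,h_j,G,\psi_k(f_i-f_j)\big),\qquad h_i\leftarrow h_i+\phi_{\rm upd}(h_i,m_i).
$$
The maps $\phi$ are MLPs and may differ between layers. The output at atom $i$ is the first coordinate of the final $h_i$.

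Several outputs per atom can be obtained by running copies in parallel. We next specify the activations.

**Definition 3.4 (Regular activation).** A continuous non-constant $\sigma:\mathbb R\to\mathbb R$ is regular if finitely many points cut $\mathbb R$ into open intervals, on each of which $\sigma$ is analytic and satisfies one of the following:

- **(H)** It solves a nonzero homogeneous linear differential equation with polynomial coefficients.
- **(M)** Some derivative $\sigma^{(r)}$, $r\ge0$, extends to a meromorphic function on $\mathbb C$ with at least one pole.

Condition (H) covers ReLU, leaky ReLU, squared ReLU, hardswish, ELU, GELU, softsign and sine. Condition (M) covers sigmoid, tanh, SiLU, softplus and Mish. Throughout, $\sigma$ is a fixed regular activation, and constants may depend on it.

**Definition 3.5 (Rich and effective activations).** We call $\sigma$ *rich* if there are a dyadic rational $z_0$ and an integer $c\ge2$ such that
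$$
\sigma(z_0+z)=\sigma(z_0)+\sum_{j\ge1}s_jz^j\quad\text{for }|z|\le \tfrac1{2c},\qquad |s_j|\le c^j,
$$
and for every $J\ge c$ some $j\in[J,J+c]$ has $|s_j|\ge2^{-J^c}$.

We call $\sigma$ *effective* if, in addition, $s_j=\lambda\rho_j$ for all $j\ge2$, where $\lambda$ is a fixed real and the rationals $\rho_j$ are computable from $1^j$ in DLOGTIME-uniform $\mathsf{TC}^0$.

**Lemma 3.6 (Large Taylor coefficients, proved in Appendix A).** Every regular activation that is not piecewise polynomial is rich. SiLU, GELU, tanh, sigmoid, softplus and ELU are effective.

### 3.3 Class of Circuit Complexity

A threshold gate outputs $[\sum_tw_ty_t\ge\theta]$ with integers $w_t,\theta$. The size of a circuit is its number of nodes plus the sum of all $|w_t|$. Circuits read and write integers in two's complement.

**Definition 3.7 (Explicit and uniform).** A function is *explicit* if it is computable in DLOGTIME-uniform $\mathsf{TC}^0$. A family of circuits or networks is *uniform* if the description of its $n$-th member is an explicit function of $1^n$.

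At constant depth, uniform circuit families define exactly DLOGTIME-uniform $\mathsf{TC}^0$, because evaluating a given circuit of fixed depth is explicit. In uniform statements, parameters such as $h,b,b',D$ are assumed explicit.

**Lemma 3.8 (Explicit operations, [HAB02, Jer23]).** Explicit functions are closed under composition and under polynomially many parallel applications. The following are explicit:

- comparison, iterated sum, iterated product and division with remainder of integers, and hence arithmetic on fractions;
- conversion to binary from residues modulo distinct primes given in unary;
- approximation within $2^{-m}$, given $1^m$, of $\pi$, of $\cos$ on a bounded interval, and of $\arccos$ on $[-1,1]$.

Our lower bounds use randomized number-on-the-forehead protocols. The input bits are split into $r$ blocks, and player $u$ sees all blocks except the $u$-th. For $r=2$ this is the usual two-party model.

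**Lemma 3.9 (Communication bounds).**

1. [Nis93] For every partition of $m$ bits into $r$ blocks, the sign of a real polynomial of degree less than $r$ can be computed with error $\epsilon$ using $\mathrm{poly}(r,\log m,\log(1/\epsilon))$ bits.
2. [BNS92] Computing $\bigoplus_{t\le m}\bigwedge_{u\le r}x_{u,t}$ with error $1/3$, where $x_{u,\cdot}$ is block $u$, needs $\Omega(m/4^r)$ bits.
3. [ACHS23] Let Alice hold $x_1,x_2$ and Bob hold $y_1,y_2$, all in $\{1,\dots,2^m\}$. Deciding $x_1y_1+y_2\ge x_2$ with error $1/3$ needs $\Omega(m)$ bits.

### 3.4 Floating-Point Numbers

**Definition 3.10 (Floating-point evaluation, following [Chi25, CSZZ25]).** A $p$-bit float is a number $s2^e$ with integers $|s|\in\{0\}\cup[2^{p-1},2^p)$ and $e\in[-2^p,2^p)$. Let $\mathrm{fl}(x)$ be the float nearest to $x$, with ties to even. Each product is rounded, and each iterated sum is rounded once. An affine map is a matrix product followed by addition of the bias, so one of its *rows* computes
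$$
\mathrm{fl}\Big(\mathrm{fl}\Big(\sum_t\mathrm{fl}(w_ty_t)\Big)+w_0\Big).
$$

The functions $\sigma,\psi_k$ are replaced by implementations $\hat\sigma,\hat\psi_k$ with the following properties:

- They have constant-depth threshold circuits of size $\mathrm{poly}(p,k)$. In uniform statements they are explicit.
- On each fixed bounded set, $\hat\sigma$ and $\hat\psi_2$ have error at most $2^{-p/2}$ for all large $p$.
- A piecewise polynomial $\sigma$ is evaluated by comparisons with the breakpoints and Horner's rule.

We always take $p\ge2b$, so that the inputs are floats.

**Lemma 3.11 (Lemmas 10 and 11 in [Chi25]).** Comparison, rounded multiplication and rounded iterated addition of floats are explicit.

**Definition 3.12 (The two classes).** Let $D(n)\ge1$ be polynomially bounded.

- $\mathsf{SymTC}[D]$ consists of the symmetric maps computed from $(A,F,G)$ by threshold circuits of polynomial size and depth $O(D)$. We write $\mathsf{SymTC}^0:=\mathsf{SymTC}[1]$.
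- $\mathsf{EGNN}_\sigma[w,D]$ consists of the symmetric maps computed exactly by EGNN families with $p\le\mathrm{poly}(n)$, $O(D)$ layers and constant-depth MLPs, where $d$, $k$ and the width are $O(w)$.

Each class has a uniform and a non-uniform version. In this notation, the bound of [CSZZ25] is $\mathsf{EGNN}_\sigma[n,1]\subseteq\mathsf{SymTC}^0$.

## 4 Circuit Complexity of Crystalline EGNNs

Section 4.1 simulates circuits by MLPs, and Section 4.2 treats a full layer. Section 4.3 proves the additional upper bound for piecewise polynomial activations.

The constructions in Sections 4.1 and 4.2 are explicit in their data, with size parameters in unary, provided that $\hat\sigma$ is explicit and "rich" is strengthened to "effective". They use the operations of Lemmas 3.8 and 3.11. The only real constants they need are fixed Taylor coefficients of $\sigma$, which are approximated explicitly by divided differences of $\hat\sigma$.

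### 4.1 Circuit Complexity of Basic EGNN Building Blocks

We first store the whole state of a circuit in one integer.

**Definition 4.1 (Residue map).** A residue map of size $N$ is a function on the integers $|X|\le2^N$ of the form
$$
\Phi(X)=\sum_ug_u(X\bmod\ell_u),
$$
where the $\ell_u\le N$ are distinct primes and the $g_u$ are integer tables with $|g_u|\le2^N$.

Note that $|\Phi|\le2^{2N}$. By Lemma 3.8, $\Phi$ has a constant-depth circuit of size $\mathrm{poly}(N)$.

**Lemma 4.2 (Circuits as residue maps).** Let $C$ be a threshold circuit of size $S$ and depth $D$ from integers to integers. Then $C=\Phi_{\rm out}\circ\Phi_{\rm step}^{D+O(1)}\circ\Phi_{\rm in}$ for three residue maps of size $\mathrm{poly}(S)$.

*Proof.* If $C$ reads $m$ bits, its input $X$ is determined by the residues modulo the first $m+1$ primes. Prepend the conversion circuit of Lemma 3.8. The new circuit has size $S'=\mathrm{poly}(S)$ and depth $D'=D+O(1)$. Each of its input bits is a function of one residue of $X$.

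A *state* $y$ assigns a bit to every node. Regard each input node as a gate that copies its own value. Let $\Sigma_u(y)=\sum_tw_{ut}y_t$ be the weighted sum at node $u$, and let $y^+$ be the state after all nodes are updated simultaneously. Start with the correct inputs and zeros elsewhere. After $D'$ updates, every node has its correct value and keeps it.

Choose distinct primes $\ell_u$ with $2S'<\ell_u\le\mathrm{poly}(S')$, and put $e_u:=(\prod_{t\ne u}\ell_t)^{\ell_u-1}$. Define
$$
\mathrm{code}(y):=\sum_ue_u\Sigma_u(y)=\sum_t\omega_ty_t,\qquad \omega_t:=\sum_ue_uw_{ut}.
$$
By Fermat's little theorem, $\mathrm{code}(y)\equiv\Sigma_u(y)\pmod{\ell_u}$. Since $|\Sigma_u(y)|\le S'$, this residue determines $y_u^+$. Hence $\mathrm{code}(y^+)=\sum_u\omega_uy_u^+$ is a residue map $\Phi_{\rm step}$ of $\mathrm{code}(y)$.

The code of the initial state is a linear combination of the input bits, so it is a residue map $\Phi_{\rm in}$ of $X$. The output integer is a linear combination of bits $y_u^+$, which gives $\Phi_{\rm out}$. All integers involved have $\mathrm{poly}(S)$ bits. ∎

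Modulo $1$, a scaled residue map is close to a single power.

**Lemma 4.3 (Residue maps as powers).** Let $\Phi$ have size $N$, and put $R:=2^{2N+4}$ and $K:=3N+9$. For every $j\ge NK^2$ there are an integer $U>2^N$ and a rational $\tau$, both with $\mathrm{poly}(j)$ bits, such that
$$
\big\|\tau(X+U)^j-\Phi(X)/R\big\|\le\frac1{16R}\qquad\text{for all integers }|X|\le2^N.
$$

*Proof.* **Part 1: A polynomial.** For a prime $\ell$, let
$$
E_{\ell,r}(X):=\big(1-(X-r)^{(\ell-1)K}\big)^K.
$$
If $X\equiv r\pmod\ell$, the inner power is divisible by $\ell^K$, so $E_{\ell,r}(X)\equiv1\pmod{\ell^K}$. Otherwise the inner power is $1$ modulo $\ell$, so $E_{\ell,r}(X)\equiv0\pmod{\ell^K}$.

Put $\xi_{u,r}:=\lfloor\ell_u^Kg_u(r)/R\rfloor/\ell_u^K$ and $P:=\sum_{u}\sum_{r=0}^{\ell_u-1}\xi_{u,r}E_{\ell_u,r}$. Then $P(X)\equiv\sum_u\xi_{u,X\bmod\ell_u}\pmod1$. Therefore
$$
\|P(X)-\Phi(X)/R\|\le N2^{-K}\le\frac1{32R}.
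$$
The degree of $P$ is at most $NK^2\le j$. The binomial theorem gives its coefficients explicitly, with $\mathrm{poly}(N)$ bits.

**Part 2: A single power.** Write $P(X)=\sum_{i=0}^jc_i\binom jiX^i$. Let $U$ be the product of the denominators of the $c_i$, multiplied by $32R\,2^{(N+1)j}\lceil1+\sum_i|c_i|\rceil$. With $\tau:=\sum_ic_iU^{i-j}$, we have
$$
\tau(X+U)^j=\sum_{i,t=0}^jc_i\binom jtU^{i-t}X^t.
$$
The terms with $t<i$ are integers, and those with $t=i$ sum to $P(X)$. The remaining terms have total absolute value at most $2^{(N+1)j}\sum_i|c_i|/U\le1/(32R)$. ∎

One rich neuron can supply this power.

**Lemma 4.4 (Powers from one neuron).** Let $\sigma$ be rich, let $j\ge2$ satisfy $\varsigma:=\min(1,|s_j|)>0$, and let $\tau\in\mathbb Q$, $Y_0\ge2$ and $0<\epsilon<1$. There are an integer $B\ge4cY_0$ and a real $W$ such that
$$
\big\|W\big(\sigma(z_0+Y/B)-\sigma(z_0)\big)-\tau Y^j\big\|\le\epsilon\qquad\text{for all integers }0\le Y\le Y_0.
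$$
Moreover, $B$ and $|W|$ are at most $2^{\mathrm{poly}(j,\log(Y_0/(\epsilon\varsigma)))}$.

*Proof.* Reduce $\tau$ modulo $1$, so that $0\le\tau<1$. Put
$$
\Gamma:=\frac{16j(cY_0)^{j+1}}{\epsilon\varsigma},\qquad\alpha_i:=s_iB^{-i}.
$$
We must control $\sum_{i\ge1}W\alpha_iY^i$ modulo $1$. Whenever $B\ge\Gamma$ and $|W|\le2/|\alpha_j|$, the tail satisfies
$$
\sum_{i>j}|W\alpha_i|Y^i\le\frac{2B^j}{|s_j|}\cdot2\Big(\frac{cY_0}B\Big)^{j+1}\le\frac\epsilon2.\tag{1}
$$

**Case 1: $\sigma$ is rich.** Choose $B=2^\beta\ge\Gamma$ so that the nonzero numbers among $|\alpha_1|,\dots,|\alpha_j|$ differ pairwise by a factor of at least $\Gamma$. Each pair excludes at most $2\log\Gamma+1$ integers $\beta$, so some $\beta=O(j^2\log\Gamma)$ works.

List the indices $i\le j$ with $|\alpha_i|\ge|\alpha_j|$ in increasing order of $|\alpha_i|$, as $j=i_0,i_1,\dots,i_r$. Put $W_0:=\tau/\alpha_j$. For $t\ge1$, put $W_t:=W_{t-1}+u_t/\alpha_{i_t}$, where $u_t\in[0,1)$ makes $W_t\alpha_{i_t}$ an integer. Let $W:=W_r$. Geometric sums give
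$$
|W|\le2/|\alpha_j|,\qquad|(W-W_t)\alpha_{i_t}|\le2/\Gamma.
$$
Every unlisted $i\le j$ has $|W\alpha_i|\le2/\Gamma$. Thus the terms with $i\le j$ sum to $\tau Y^j$ modulo $1$, with error at most $2jY_0^j/\Gamma\le\epsilon/2$. Together with (1), this proves the claim.

**Case 2: $\sigma$ is effective.** Here we give an explicit choice. Take $B\ge\Gamma$ divisible by the denominators of $\tau\rho_i/\rho_j$ for $2\le i\le j$, and put $W_0:=\tau/\alpha_j$. Then $W_0\alpha_j=\tau$, and $W_0\alpha_i\in\mathbb Z$ for $2\le i<j$. Inequality (1) applies to $W_0$. If $s_1=0$, take $W:=W_0$.

Otherwise, also require $B\ge\Gamma/|s_1|$. Compute an integer $u$ within $1$ of $W_0\alpha_1$, and take $W:=u/\alpha_1$. The linear term is now an integer. Since $|W-W_0|\le B/|s_1|$, all other terms together change by at most $(B/|s_1|)\cdot2(cY_0/B)^2\le\epsilon/2$. ∎

We now pass to floating-point arithmetic. Fix a dyadic rational $z_1$ near which $\sigma$ is analytic, with $\sigma(z_1)\ne0$ and $\sigma'(z_1)\neq0$. It exists because some piece of $\sigma$ is non-constant. Put
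$$
\eta:=2^{-\lfloor p/4\rfloor},\qquad\kappa:=\hat\sigma(z_1).
$$
A *reference neuron* has zero weights and bias $z_1$. Its output is $\kappa$, which is bounded away from $0$ for large $p$. Below, $Q\ge1$ is a size parameter, and $p\ge c_0Q$ for a sufficiently large constant $c_0$.

**Lemma 4.5 (Two kinds of rows).** Let $y_1,y_2,\dots$ be at most $2^Q$ input floats with $|y_t|\le2^Q$. Let $\omega=\sum_tw_ty_t$ with fixed reals $|w_t|\le2^Q/\eta$, and fix $|z|\le2^Q$.

1. Some row, called *plain*, outputs $z+\omega+O(2^{3Q}\eta^3)$.
2. Suppose that one further input equals $\kappa$. Let $\mu\in[\eta,1]$ be a power of two with $z\in\mu\mathbb Z$. Some row, called *rounding*, outputs exactly $z+\mu Z$, where $Z$ is an integer with $|Z-\omega|\le\frac12+O(2^{3Q}\eta^3)$.

*Proof.* **Part 1.** Replace the $w_t$ and $z$ by nearby floats. The terms have total absolute value $O(2^{3Q}/\eta)$, and each rounding has relative error at most $2^{-p}\le\eta^4$. An underflow contributes less than $2^{-3p}$.

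**Part 2.** Use floats near $\mu w_t$ as weights. As in Part 1, the rounded products sum to $\mu\omega'$ with $\omega'=\omega+O(2^{3Q}\eta^3)$.

Give $\kappa$ the weight $w_*:=\mathrm{fl}(3\cdot2^{p-2}\mu/\kappa)$, and let $\Lambda:=\mathrm{fl}(w_*\kappa)$. The floats in $[2^{p-1}\mu,2^p\mu]$ are exactly the multiples of $\mu$ in that interval. Hence $\Lambda/\mu$ is an integer within $2$ of $3\cdot2^{p-2}$. As $|\omega'|<2^{p-4}$, the sum $\Lambda+\mu\omega'$ rounds to $\Lambda+\mu Z$ with $|Z-\omega'|\le1/2$.

Take the bias $z-\Lambda$. Both it and $z+\mu Z$ are multiples of $\mu$ of absolute value less than $2^p\mu$. They are therefore floats, and the last addition is exact. ∎

Write $x\approx x'$ when $|x-x'|\le2^{O(Q)}\eta$. For large $c_0$, each such error below is less than $2^{-Q-3}$. A neuron *carries* $x$ if its pre-activation is exactly $z_1+\eta x$. If $|x|\le2^{O(Q)}$, Taylor's theorem and $2^{-p/2}\le\eta^2$ show that its output $y$ satisfies
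$$
\frac{y-\kappa}{\sigma'(z_1)\eta}\approx x.\tag{2}
$$
A hidden layer *stores* $x$ if it consists of a neuron carrying $x$ and two reference neurons. One reference neuron supplies constant terms, and the other serves Lemma 4.5(2).

**Lemma 4.6 (Residue maps in an MLP).** Let $\Phi$ have size $N$. There is $Q=\mathrm{poly}(N)$ such that the following holds for all $p\ge c_0Q$ and all $z,\mu$ as in Lemma 4.5(2). From a layer storing an integer $|X|\le2^N$, at most two further hidden layers and one row produce exactly $z+\mu\Phi(X)$. These layers have width $\mathrm{poly}(N)$, and width $3$ if $\sigma$ is rich.

*Proof.* Choose $Q\ge N$ so that $2^Q$ bounds all widths, table entries and constants below that do not involve $p$. We apply Lemma 4.5 with $O(Q)$ in place of $Q$.

**Case 1: Polynomial width.** For $0\le r\le\ell_u$, let $I_{u,r}:=\lfloor(X-r)/\ell_u\rfloor$. Then
$$
\Big|\frac{X-r+1/2}{\ell_u}-\frac12-I_{u,r}\Big|\le\frac12-\frac1{2\ell_u}.
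$$
By (2), rounding rows give a hidden layer whose neurons carry the $I_{u,r}$. Add two reference neurons. The difference $I_{u,r}-I_{u,r+1}$ is the indicator of $X\equiv r\pmod{\ell_u}$, so
$$
\Phi(X)=\sum_u\sum_{r<\ell_u}g_u(r)(I_{u,r}-I_{u,r+1}).
$$
By (2), one more rounding row outputs $z+\mu\Phi(X)$.

**Case 2: $\sigma$ is rich.** Choose $j$ with $NK^2\le j\le\mathrm{poly}(N)$ and $|s_j|\ge2^{-\mathrm{poly}(N)}$. For effective $\sigma$, take the first $j\ge NK^2$ with $\rho_j\ne0$. Apply Lemma 4.3, and then Lemma 4.4 with $Y_0=2U$ and $\epsilon=1/(16R)$. The number
$$
v:=W\Big(\sigma\Big(z_0+\frac{X+U}B\Big)-\sigma(z_0)\Big)
$$
satisfies $|v|\le|W|$ and $\|v-\Phi(X)/R\|\le1/(8R)$. Since $|\Phi(X)/R|\le1/16$, the integer $I:=\lfloor v\rceil$ satisfies
$$
|v-I|\le1/8,\qquad|R(v-I)-\Phi(X)|\le1/8.\tag{3}
$$

The first new layer has two reference neurons and one neuron with pre-activation $\approx z_0+(X+U)/B$, obtained from (2) by a plain row. The function $\sigma$ is $4c$-Lipschitz within distance $1/(2c)$ of $z_0$. So the output $y$ of this neuron satisfies $\omega:=Wy-W\sigma(z_0)\approx v$.

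The second new layer has three neurons. A plain row for $z_1+\eta\omega$ makes the first carry a number $\approx v$. By (3), a rounding row makes the second carry $I$. The third is a reference neuron.

By (2), the outputs of the first two satisfy $R(y_1-y_2)/(\sigma'(z_1)\eta)\approx R(v-I)$. This form has no constant term, so the one reference neuron suffices for a rounding row. By (3), that row outputs $z+\mu\Phi(X)$. ∎

**Lemma 4.7 (Circuit simulation by an MLP).** Let $C$ be a threshold circuit of size at most $S$ and depth $D\ge1$ that reads an $m$-bit integer, $m\ge3$. Let $x=\sum_tw_tx_t$ be a form in at most $S$ variables with integers $|w_t|\le2^S$. Let $\mu\in[2^{-S},1]$ be a power of two.

For every $p$ above a fixed polynomial in $S$, there is an MLP of depth $O(D)$ with the following property. Whenever $|x_t|\le2^S$ and $|x|\le2^{m-2}$, it outputs exactly $\mu C(X)$ for some integer $X$ with $|X-x|<1$. Its width is $\mathrm{poly}(S)$, and $3$ if $\sigma$ is rich.

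*Proof.* A plain row gives a first hidden layer storing a number $\approx x$. A rounding row gives a second one storing an integer $X$ with $|X-x|<1$. Apply Lemma 4.6 to each map of Lemma 4.2 in turn. Use offset $z_1$ and scale $\eta$ for all maps but the last, so that the next layer stores the result. Use offset $0$ and scale $\mu$ for the last. Every result is exact, so errors do not accumulate. ∎

In particular, $X=x$ whenever $x$ is an integer.

### 4.2 Circuit Complexity of EGNN Layer

For integers $|z_t|<2^{\beta-1}$, let $\mathrm{pack}_\beta(z_1,z_2,\dots):=\sum_tz_t2^{\beta(t-1)}$. Unpacking is explicit: add $2^{\beta-1}$ to every digit and read the blocks of bits.

**Lemma 4.8 (Reading the Fourier features, proved in Appendix B).** Let $\beta:=4b+12$ and $x\in(-1,1)^3\cap2^{-b}\mathbb Z^3$. Let $\chi_1,\dots,\chi_6$ be the entries of $\psi_2(x)$. If integers $X,Z$ satisfy
$$
\Big|X-2^{7\beta}Z-\sum_{t=1}^62^{\beta t}\chi_t\Big|\le2,
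$$
then $Z$ and $x\bmod1$ can be computed explicitly from $X$ and $1^b$.

**Lemma 4.9 (An additive code for multisets).** For all $n,\nu\ge1$ there is an explicit map $\mathrm{Enc}$ from $\{0,\dots,2^\nu-1\}$ to integers with $\mathrm{poly}(n,\nu)$ bits such that the sorted list of $z_1,\dots,z_n$ is an explicit function of $\sum_j\mathrm{Enc}(z_j)$.

*Proof.* Use one bucket $(\ell,r)$ for each of the first $n\nu$ primes $\ell$ and each residue $r$. A bucket consists of three fields of $2\nu+n$ bits. In $\mathrm{Enc}(z)$ it holds $(1,z,z^2)$ if $z\equiv r\pmod\ell$, and zeros otherwise. Adding $n$ codes causes no carry between fields.

Let $(c_1,c_2,c_3)$ be a bucket of the sum with $c_1>0$. By the equality case of Cauchy–Schwarz, $c_1c_3=c_2^2$ exactly when all items in the bucket are equal. Their value is then $c_2/c_1$, and its multiplicity in the list is $c_1$.

Every value $z$ in the list appears in such a bucket. Indeed, the product of $|z-z'|$ over the other distinct values $z'$ is less than $2^{n\nu}$, so one of our primes does not divide it. Test all buckets in parallel and keep the first occurrence of each value. The positions of a value in the sorted list are found by adding the multiplicities of all smaller values. ∎

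**Lemma 4.10 (One round recovers the crystal).** Let $T\in\mathsf{SymTC}[D]$. There are a polynomial $\beta'$ and a circuit $C_T$ of polynomial size and depth $O(D)$ such that the following holds for all $p$ above a polynomial. Some constant-depth MLPs $\phi_{\rm in},\phi_{\rm msg}$ with $d=1$ and $k=2$ produce integers $|h_i|,|m_i|<2^{\beta'-1}$ with
$$
C_T(\mathrm{pack}_{\beta'}(h_i,m_i))=2^{b'}T_i.
$$
Their width is polynomial, and $3$ if $\sigma$ is rich.

*Proof.* For $p\ge4b+2$, both $G$ and $f_i-f_j$ are computed exactly. By Lemma 4.7 with the identity circuit, we can take $h_j=\mathrm{pack}_\beta(2^ba_j)$. The integer
$$
Z:=\mathrm{pack}_\beta(2^{2b}G)+2^{9\beta}h_j
$$
encodes $(G,a_j)$, and it is a linear form in the inputs of $\phi_{\rm msg}$ with integer coefficients.

Apply Lemma 4.7 to the form $2^{7\beta}Z+\sum_t2^{\beta t}\hat\chi_t$, where the $\hat\chi_t$ are the entries of $\hat\psi_2(f_i-f_j)$. For $p\ge12\beta+2$, the integer $X$ meets the hypothesis of Lemma 4.8. A constant-depth circuit can therefore compute from $X$ the binary record
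$$
z_{ij}:=\big(G,\ a_j,\ (f_j-f_i)\bmod1\big)
$$
and then $\mathrm{Enc}(z_{ij})$. Let $\phi_{\rm msg}$ simulate this circuit. The sum $m_i=\sum_j\mathrm{Enc}(z_{ij})$ is an integer with polynomially many bits, so it is computed exactly for large $p$.

The circuit $C_T$ recovers $a_i$ from $h_i$, and the sorted records from $m_i$. The records describe the original crystal, translated by $-f_i$ and renumbered. The circuit finds the first index $i'$ with descriptor $a_i$ and position $0$. Equal records are interchangeable, so we may assume that the renumbering sends $i$ to $i'$. Finally, $C_T$ runs the circuit for $T$ on this crystal and returns $2^{b'}$ times output $i'$. By symmetry, this is $2^{b'}T_i$. ∎

The other direction is the argument of [CSZZ25], which does not need the linear bound on width.

**Lemma 4.11 (Simulation of an EGNN).** Suppose that $p,h,d,k$ and the width are polynomially bounded, and that the depths of the MLPs sum to $H\le\mathrm{poly}(n)$. Then the floating-point output is computed exactly from $(A,F)$ and the floating-point value of $G$ by a threshold circuit of polynomial size and depth $O(H)$.

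*Proof.* The computation has $O(H)$ stages. Each consists of polynomially many parallel products, iterated sums, or calls to $\hat\sigma$ or $\hat\psi_k$. Replace each by its constant-depth circuit from Lemma 3.11 or Definition 3.10. ∎

The floating-point value of $G$ equals $G$ when $p\ge4b+2$. We include this minimum precision in the definition of $\mathsf{EGNN}_\sigma[w,D]$. The lower bounds below do not need it.

### 4.3 A Second Upper Bound for Piecewise Polynomial Activations

**Definition 4.12 (Rounded program).** A rounded program is a sequence of *operations* of two kinds:

- Apply a fixed real polynomial to earlier values, and round the result with $\mathrm{fl}$.
- Compare an earlier value with a constant, and copy one of two earlier values according to the outcome.

Inputs have *degree* $1$. In the first kind, the degree is the largest sum of the degrees of the factors of a monomial. In the second kind, it is the largest degree of the values involved.

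Let $\sigma$ be piecewise polynomial of degree at most $\gamma$, where $\gamma\ge1$. For fixed $F$, the Fourier features are constants, and an EGNN is a rounded program in $A$ and $G$. If it has $H$ hidden layers in total, all degrees are at most $\gamma^H$.

A *binade* is an interval $[2^e,2^{e+1})$ with $e\in\mathbb Z$.

**Lemma 4.13 (Few binades, after Goemans; proved in Appendix B).** For every $w\in\mathbb R^M$ with $M\ge2$, the numbers $|\langle w,y\rangle|$ with $y\in\{0,1\}^M$ meet $O(M^2\log M)$ binades.

**Lemma 4.14 (Decision trees at every precision).** Let the inputs of a rounded program be affine functions of $x\in\{0,1\}^m$, where $m\ge2$. Suppose that it has $s$ operations and that all degrees are at most $\Delta$. Then the sign of its output is computed by a decision tree of depth $O(s\Delta\log m)$ whose queries are signs of real polynomials in $x$ of degree at most $\Delta$. The bound does not depend on $p$.

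*Proof.* We maintain the following invariant. On the inputs that reach the current node, every value computed so far agrees with a known multilinear polynomial of at most its assigned degree. Such a polynomial has at most $M:=(m+1)^\Delta$ monomials.

An operation of the second kind costs one query. For the first kind, the unrounded value is a known polynomial $z(x)=\sum_Sc_Sx^S$ of at most the degree of the operation.

**Step 1: The scale.** Query the sign of $z$. Compare $|z|$ with the largest float, the smallest positive float, and half of the latter. If $|z|$ lies outside the range of positive floats, these answers determine $\mathrm{fl}(z)$.

Otherwise, find the binade of $|z|$ by binary search among those that $|z(x)|$ can meet. By Lemma 4.13, this takes $O(\log M)$ queries. Let $\delta$ be the spacing of the floats in that binade. Then $\mathrm{fl}(z)=\delta\lfloor z/\delta\rceil$.

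**Step 2: The carry.** Write $c_S=2\delta(n_S+r_S)$ with $n_S\in\mathbb Z$ and $r_S\in[0,1)$. Rounding with ties to even commutes with adding an even integer. Hence
$$
\mathrm{fl}(z)=2\delta\sum_Sn_Sx^S+\delta\Big\lfloor2\sum_Sr_Sx^S\Big\rceil.
$$
The rounded term lies in $\{0,\dots,2M\}$ and is a monotone function of the polynomial $\sum_Sr_Sx^S$. Binary search determines it with $O(\log M)$ queries. It is then a constant, which restores the invariant.

One last query gives the sign of the output. ∎

## 5 Main Results

We first replace the inclusion of [CSZZ25] by an equality, at every depth. Write $\mathsf{EGNN}_\sigma[\mathrm{poly},D]:=\bigcup_c\mathsf{EGNN}_\sigma[n^c,D]$.

**Theorem 5.1 (Exact characterization).** For every regular $\sigma$ and every polynomially bounded $D\ge1$,
$$
\mathsf{EGNN}_\sigma[\mathrm{poly},D]=\mathsf{SymTC}[D].
$$
One may take $d=1$ and $k=2$. One may also use a single layer, with an update MLP of depth $O(D)$. If $\sigma$ is not piecewise polynomial, width $3$ suffices in both forms.

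These statements hold for the non-uniform classes. They also hold for the uniform classes, where for width $3$ we require $\sigma$ to be effective.

*Proof.* Lemma 4.11 gives the inclusion from left to right. For the converse, let $T\in\mathsf{SymTC}[D]$ and take $\phi_{\rm in},\phi_{\rm msg},C_T$ from Lemma 4.10. The integer $X:=\mathrm{pack}_{\beta'}(h_i,m_i)$ is a linear form in the inputs of $\phi_{\rm upd}$, and it determines $h_i$ explicitly.

**Part 1: One layer.** By Lemma 4.7, an MLP of depth $O(D)$ outputs
$$
2^{-b'}\big(C_T(X)-2^{b'}h_i\big)=T_i-h_i.
$$
The residual addition returns $T_i$ exactly, since $T_i$ is a float.

**Part 2: Constant-depth MLPs.** Write $C_T=\Phi_{\rm out}\circ\Phi_{\rm step}^{D'}\circ\Phi_{\rm in}$ with $D'=O(D)$, by Lemma 4.2. Use $D'+2$ layers, with zero messages after the first. Let the first, middle and last updates output, respectively,
$$
\Phi_{\rm in}(X)-h_i,\qquad\Phi_{\rm step}(h_i)-h_i,\qquad2^{-b'}\big(\Phi_{\rm out}(h_i)-2^{b'}h_i\big).
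$$
Each has a constant-depth circuit, so Lemma 4.7 gives a constant-depth MLP for it. All residual additions are exact, and the final value is $T_i$.

Only constantly many different MLPs occur, so one polynomial precision serves them all. If $\sigma$ is not piecewise polynomial, it is rich by Lemma 3.6, and all these MLPs have width $3$. ∎

Thus $O(\log^i n)$ layers give the symmetric maps in $\mathsf{TC}^i$, and uniform families with polynomially many layers give those in $\mathsf P$. We now return to the resource bounds of [CSZZ25].

**Theorem 5.2 (Dichotomy).** For a regular activation $\sigma$, the following are equivalent.

1. $\sigma$ is not piecewise polynomial.
2. Every map in $\mathsf{SymTC}^0$ is computed by one-layer EGNNs with polynomial precision, $d=1$, $k=2$, and constant-depth MLPs of width $3$.
3. $\mathsf{EGNN}_\sigma[n,1]=\mathsf{SymTC}^0$.
4. $\mathsf{EGNN}_\sigma[n^c,1]=\mathsf{SymTC}^0$ for some integer $c\ge1$.

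This holds for the non-uniform classes. It holds for the uniform classes whenever $\sigma$ is effective or piecewise polynomial.

The proof uses the following lower bounds. An EGNN *decides* a $\{0,1\}$-valued map if its output at atom $i$ is positive exactly when $T_i=1$.

**Theorem 5.3 (Unconditional lower bounds).** Let $\sigma$ be piecewise polynomial of degree at most $\gamma$, and let $b(n)\ge n$ be a polynomial. The following hold for arbitrary weights and every precision $p\ge2b$, however large.

1. There is a $\{0,1\}$-valued map in uniform $\mathsf{SymTC}^0$, with $h=1$, that needs $b^{1-o(1)}$ operations in every EGNN that decides it and whose total number $H$ of hidden layers satisfies $\gamma^H\le\sqrt{\log b}$.
2. If $\gamma=1$, as for ReLU, every EGNN of any depth that decides whether the cell volume $|\det L|$ is at least $1$ has $b/\mathrm{polylog}(b)$ or more operations. This map is also in uniform $\mathsf{SymTC}^0$.

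*Proof.* Let $s$ be the number of operations. We may assume $s\le b$.

**Part 1.** Put $r:=\lfloor\sqrt{\log b}\rfloor+1$ and $m:=\lfloor b/r\rfloor$. Arrange the lowest $rm$ binary digits of $\lfloor|a_i|\rfloor$ as an array $(x_{u,t})$, and define
$$
T_i:=\bigoplus_{t\le m}\bigwedge_{u\le r}x_{u,t}.
$$
This map is symmetric and explicit.

Fix $F$ and $L$, and give every atom the integer descriptor with digits $x$. The network is then a rounded program of degree less than $r$ whose inputs are affine in $x$. Lemma 4.14 gives a decision tree of depth $O(sr\log b)$ for $T_1$. Answer each query by Lemma 3.9(1), with error $b^{-2}$. For large $b$, this is an $r$-party protocol with error at most $1/3$ and cost $s\cdot\mathrm{polylog}(b)$. By Lemma 3.9(2), the cost is $\Omega(m/4^r)=b^{1-o(1)}$.

**Part 2.** The map is $[\det G\ge1]$, so it is symmetric and explicit. Fix $A$ and $F$, and put $m:=\lfloor(b-3)/2\rfloor$ and $\epsilon:=2^{-m-1}$. For an instance of Lemma 3.9(3), take
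$$
L:=\begin{pmatrix}1-\epsilon^2x_2&-\epsilon x_1&0\\ \epsilon y_1&1+\epsilon^2(y_2+\frac12)&0\\0&0&1\end{pmatrix}.
$$
Its entries lie in $\mathbb D_b$, its determinant is positive, and
$$
\det L=1+\epsilon^2\Big(x_1y_1+y_2-x_2+\tfrac12-\epsilon^2x_2(y_2+\tfrac12)\Big).
$$
Since $0<\epsilon^2x_2(y_2+\frac12)<\frac12$, the volume is at least $1$ exactly when $x_1y_1+y_2\ge x_2$.

Each entry of the computed $G$ is a rounded sum of three rounded products, one from each row of $L$. Alice knows the products from the first row, and Bob knows those from the second. They are multiples of $2^{-2b}$ of absolute value at most $4$.

Take the $O(b)$ binary digits of these products as the variables in Lemma 4.14. The rest of the network has degree $1$. As in Part 1, we get a two-party protocol of cost $s\cdot\mathrm{polylog}(b)$. Lemma 3.9(3) shows that this cost is $\Omega(b)$. ∎

*Proof of Theorem 5.2.* Theorem 5.1 with $D=1$ gives (1)⇒(2). Lemma 4.11 gives (2)⇒(3), and (3)⇒(4) is immediate.

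For (4)⇒(1), suppose that $\sigma$ is piecewise polynomial, and fix $c$. Take the map of Theorem 5.3(1) with $b=n^{2c+3}$. A family witnessing its membership in $\mathsf{EGNN}_\sigma[n^c,1]$ would have $H=O(1)$ and only $O(n^{2c+2})$ operations, a contradiction. This map is uniform and the lower bound allows non-uniform networks, so (4) fails in both settings. ∎

For piecewise polynomial $\sigma$, Theorems 5.1 and 5.3 also give an infinite width hierarchy: for every $c$ there is $c'$ with $\mathsf{EGNN}_\sigma[n^c,1]\subsetneq\mathsf{EGNN}_\sigma[n^{c'},1]$. For every other regular activation, the non-uniform hierarchy collapses to width $3$.

## 6 Conclusion

We determined when the $\mathsf{TC}^0$ bound for crystalline EGNNs is tight. With SiLU or GELU, the hypotheses of [CSZZ25] allow every symmetric $\mathsf{TC}^0$ map, so no smaller ceiling follows from them. With ReLU or any other piecewise polynomial activation, the same hypotheses give a strictly smaller class.

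Both halves concern the polynomial-precision model. The simulations use rounding deliberately and have exponentially large weights, so they make no claim about exact real arithmetic or about training. The lower bounds use inputs whose bit length exceeds the number of operations. We leave open whether ReLU networks of width $O(n)$ reach $\mathsf{SymTC}^0$ on crystals with $O(\log n)$-bit entries.

## Appendix

**Roadmap.** Appendix A proves Lemma 3.6. Appendix B proves Lemmas 4.8 and 4.13.

## A Missing Proofs in Section 3

*Proof of Lemma 3.6.* Choose a dyadic $z_0$ inside an interval on which $\sigma$ is not a polynomial. Analyticity gives the expansion and the bound $|s_j|\le c^j$ for large $c$. It remains to bound some coefficient in each window from below.

**Case (H).** Comparing coefficients in the differential equation gives a recurrence $\sum_{t=0}^rP_t(j)s_{j+t}=0$ for large $j$. The $P_t$ are polynomials, and $P_0\ne0$ after a shift of the index. Infinitely many $s_j$ are nonzero, so $r\ge1$.

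Put $M_j:=\max_{0\le t<r}|s_{j+t}|$. Solving for $s_j$ gives $M_j\le j^{c'}M_{j+1}$ for all $j\ge j_0$, with constants $c',j_0$. We may take $s_{j_0}\neq0$. Then $M_J\ge|s_{j_0}|J^{-c'J}$ for $J\ge j_0$, which suffices for large $c$.

**Case (M).** Let $f(z)$ be the meromorphic extension of $\sigma^{(r)}(z_0+z)$, and let $\zeta$ be a pole nearest to $0$. Choose a polynomial $P$ such that the only pole of $Pf$ in the disc $|z|\le2|\zeta|$ is a simple pole at $\zeta$. The $j$-th Taylor coefficient of $Pf$ is then $a\zeta^{-j}(1+o(1))$ with $a\ne0$.

This coefficient is a fixed linear combination of $\deg P+1$ consecutive coefficients of $f$. One of them therefore has absolute value at least $2^{-O(j)}$. The coefficients of $f$ differ from those of $\sigma$ by a shift of $r$ places and a polynomial factor, so $\sigma$ is rich.

**The named activations.** We have
$$
\tanh z=\sum_{t\ge1}\frac{4^t(4^t-1)\mathsf B_{2t}}{(2t)!}z^{2t-1},\qquad \mathsf B_m=\sum_{u=0}^m\frac1{u+1}\sum_{v=0}^u(-1)^v\binom uvv^m.
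$$
The Bernoulli numbers $\mathsf B_{2t}$ are nonzero, and the second formula is explicit. So $\tanh$ is effective at $z_0=0$. The sigmoid is $\frac12+\frac12\tanh(z/2)$, SiLU is $z$ times the sigmoid, and softplus is an antiderivative of the sigmoid. Hence these are effective too. The series
$$
\mathrm{GELU}(z)=\frac z2+\frac1{\sqrt{2\pi}}\sum_{t\ge0}\frac{(-1)^tz^{2t+2}}{2^t\,t!\,(2t+1)}
$$
handles GELU. For ELU, take $z_0=-1$, where $s_j=\lambda/j!$ with $\lambda\ne0$. ∎

## B Missing Proofs in Section 4

*Proof of Lemma 4.8.* First, $Z=\lfloor X/2^{7\beta}\rceil$.

Each feature has the form $\chi_t=\cos(2\pi\theta_t)$ with $\theta_t\in[0,\frac12]\cap2^{-b-2}\mathbb Z$. For a coordinate $y$ of $x$, the feature $\cos(\pi y)$ has angle $|y|/2$, and $\sin(2\pi y)$ has angle $\|y-\frac14\|$. We recover $\theta_6,\dots,\theta_1$ in six rounds.

Suppose that $\theta_{t'}$ is known for all $t'>t$. From $X$ subtract $2^{7\beta}Z$ and, for each $t'>t$, an integer within $1$ of $2^{\beta t'}\chi_{t'}$. Divide by $2^{\beta t}$ and clip to $[-1,1]$. The result differs from $\chi_t$ by at most
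$$
\big(7+2\cdot2^{\beta(t-1)}\big)/2^{\beta t}\le9\cdot2^{-\beta}.
$$
For $\alpha,\alpha'\in[0,\pi]$, we have
$$
|\cos\alpha-\cos\alpha'|\ge2\sin^2\frac{\alpha-\alpha'}2\ge\frac{2(\alpha-\alpha')^2}{\pi^2}.
$$
Applying $\frac1{2\pi}\arccos$ therefore gives $\theta_t$ within $2^{1-\beta/2}\le2^{-b-5}$. Evaluate this function within a further $2^{-b-5}$, and round to the nearest multiple of $2^{-b-2}$. This yields $\theta_t$ exactly.

For each coordinate $y$, we now know $|y|$ and $\|y-\frac14\|$. Test both candidates $\pm|y|$ against the second value. If both pass, then $\sin(2\pi y)=0$, and they agree modulo $1$. All steps are explicit by Lemma 3.8. ∎

*Proof of Lemma 4.13.* Put $g:=\lceil\log(M\cdot M!)\rceil+1$, and suppose that more than $Mg$ binades are met. Taking every $g$-th one in decreasing order gives $y_0,\dots,y_M\in\{0,1\}^M$ with
$$
0<|\langle w,y_{t+1}\rangle|<\frac{|\langle w,y_t\rangle|}{M\cdot M!}.
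$$
These $M+1$ vectors are linearly dependent. By Cramer's rule, there is a nonzero relation $\sum_t\lambda_ty_t=0$ with integers $|\lambda_t|\le M!$. In $\sum_t\lambda_t\langle w,y_t\rangle=0$, the first nonzero term is larger in absolute value than all later terms together. This is a contradiction. ∎
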